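\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\KK}{\mathbb K}
\newcommand{\HH}{\mathbb H}
\newcommand{\LL}{\mathcal L}
\newcommand{\UU}{\mathcal U}

\begin{document}

\title[Generic Phase Retrieval in $\ell_2$]{Generic Phase Retrieval in $\ell_2$: Density, Amenability and Optimal Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when a generic localized frame for $\ell_2$ does phase retrieval. The critical density is $2$ for real scalars and $4$ for complex scalars. We show that
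\begin{enumerate}
\item above the critical density, the frames doing phase retrieval form a dense $G_\delta$ set, and below it they are nowhere dense,
\item over a non-amenable group they are nowhere dense, however many vectors are placed at each site,
\item above the critical density on $\ZZ^d$, a small random perturbation of any polynomially localized frame does phase retrieval almost surely, with the best order of stability that its localization permits.
\end{enumerate}
\end{abstract}

\maketitle

\section{Introduction}

A generic family of $2n-1$ vectors does phase retrieval in $\RR^n$, and no smaller family does \cite{BCE}. In $\CC^n$, $4n-4$ generic vectors suffice \cite{CEHV} and $4n-O(\log n)$ are necessary \cite{HMW}. In $\ell_2$ this picture seems to break down. Cahill, Casazza and Daubechies \cite{CCD} showed that the frames which fail phase retrieval are dense. Botelho-Andrade, Casazza, Cheng, Haas and Tran \cite{BCCHT} showed that the families which do phase retrieval are not dense. We will prove that the finite dimensional theorems nevertheless have infinite dimensional versions, with the same two constants.

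Throughout, $\KK$ is $\RR$ or $\CC$, $\kappa=\dim_\RR\KK$, $\HH$ is a separable Hilbert space over $\KK$, and $I$ is countably infinite. For $X=\{x_i\}_{i\in I}\subset\HH$, put $T_Xu=(\langle u,x_i\rangle)_{i\in I}$. Absolute values of sequences are taken entrywise. We write
\[ \Delta(u,v)=\min_{|\omega|=1}\|u-\omega v\|,\qquad
d_2(X,Y)^2=\sum_{i\in I}\|x_i-y_i\|^2. \]

\begin{definition}
The family $X$, or the operator $T_X$, does {\bf phase retrieval} if $|T_Xu|=|T_Xv|$ implies $\Delta(u,v)=0$. It is a {\bf frame} if $T_X:\HH\to\ell_2(I)$ is bounded and bounded below.
\end{definition}

Over either field, a family which splits into two subfamilies, neither having dense span, fails phase retrieval \cite[Theorem 1.2]{CCD}.

To count vectors per dimension we use localized frames \cite{G1,BCHL}. Let $\Gamma$ be a countably infinite group and let $\{e_g\}$ be the canonical basis of $\ell_2(\Gamma)$. Fix a map $a:I\to\Gamma$ whose fibers have at most $\mu<\infty$ elements. We think of $a(i)$ as the location of $x_i$.

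\begin{definition}
The Banach space $\LL$ of {\bf localized families} consists of those $X=\{x_i\}_{i\in I}\subset\ell_2(\Gamma)$ with
\[ \|X\|_\LL=\sum_{g\in\Gamma}\ \sup_{i\in I}|x_i(a(i)g)|<\infty. \]
We call $X\in\LL$ {\bf banded}, with band $K$, if $K\subset\Gamma$ is finite, contains the identity, and each $x_i$ is supported in $a(i)K$.
\end{definition}

The banded families are dense in $\LL$. Since $\|T_X\|\le\sqrt\mu\,\|X\|_\LL$, the frames form an open subset of $\LL$.

\begin{definition}
The {\bf upper density} of $a$ is
\[ D^+(a)=\inf_K\ \sup_E\frac{|a^{-1}(E)|}{|EK|}, \]
where $K$ and $E$ range over the nonempty finite subsets of $\Gamma$.
\end{definition}

On $\ZZ^d$ this is the upper Beurling density. By F\o lner's criterion it is zero if $\Gamma$ is not amenable. Here is our main result.

\begin{theorem}\label{main}
\begin{enumerate}
\item If $D^+(a)>2\kappa$, the families doing phase retrieval form a dense $G_\delta$ subset of $\LL$.
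\item If $D^+(a)<2\kappa$, they are nowhere dense in $\LL$. In fact, for a dense set of banded $Y\in\LL$ there is an $\epsilon>0$ such that every family $Z$ with $\|T_Z-T_Y\|<\epsilon$, localized or not, fails phase retrieval.
\end{enumerate}
\end{theorem}

With $m$ vectors at each point of an amenable group we have $D^+(a)=m$. So phase retrieval detects amenability.

\begin{corollary}
Place $m>2\kappa$ vectors at each point of $\Gamma$. If $\Gamma$ is amenable, a generic localized frame does phase retrieval. Otherwise, an open dense set of localized frames fails it.
\end{corollary}

Part (1) has a version for arbitrary sequences in the metric $d_2$ used in \cite{BCCHT} (Theorem \ref{hs}). It also has an almost sure version with optimal stability estimates (Theorem \ref{random}). For real scalars and finitely generated $\Gamma$, Theorem \ref{exact} decides whether phase retrieval is dense at the critical density as well.

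The constants $2$ and $4$ are known for particular sampling schemes on the line \cite{T,G2,PYB}. The usual argument for the constant $2$ is that squaring doubles the bandwidth, and in $d$ variables it gives $2^d$ \cite{ADGT}. Our thresholds do not depend on the dimension. On the other hand, our perturbations do not preserve structure such as translation invariance.

\section{Stable Lifting}

In \cite[Section 4]{BCCHT}, a finite real frame is lifted by adjoining generic coordinates to its vectors. We need a quantitative form of this idea over both fields. The new coordinates of a signal must be recovered stably, however large the old coordinates are and however degenerate the old frame is.

The first lemma is the reduction to orthogonal pairs from \cite{AAFG,FOPT}.

\begin{lemma}\label{orth}
Given $u,v\in\KK^p$, there are $|\omega|=1$ and $t\in[0,\frac12]$ such that
\[ u'=(1-t)u-t\omega v,\qquad v'=(1-t)\omega v-tu \]
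are orthogonal and $\Delta(u',v')=\Delta(u,v)$. Applied to scalars $z_1,z_2$, the same substitution does not increase $\big||z_1|-|z_2|\big|$.
\end{lemma}

\begin{proof}
Choose $\omega$ with $\langle u,\omega v\rangle\ge0$. Then $\langle u',v'\rangle$ is real, nonnegative at $t=0$ and nonpositive at $t=\frac12$. Where it vanishes,
\[ \Delta(u',v')=\|u'-v'\|=\|u-\omega v\|=\Delta(u,v). \]
For scalars, use $|z_1'|^2-|z_2'|^2=(1-2t)(|z_1|^2-|z_2|^2)$ and $|z_1'|+|z_2'|\ge(1-2t)(|z_1|+|z_2|)$.
\end{proof}

The constant $2\kappa$ enters through a volume estimate.

\begin{lemma}\label{volume}
Let $0<\delta<1$, $r\ge1$ and $0<t\le1$. Let $W\subset\KK^M$ be a subspace with $2\kappa\dim W\le(1-\delta)M$, and let $b\in\KK^M$. Let $\Omega$ be the set of $z\in\KK^M$ such that $\|z\|\le r\sqrt M$ and
\[ \big\||z+w|-|b+w'|\big\|\le t\sqrt M\quad\mbox{for some }w,w'\in W. \]
Then $\Omega$ has volume at most $C^Mt^{\delta M/2}$, where $C$ depends only on $r,\delta$.
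\end{lemma}

\begin{proof}
The value of $C$ may change from line to line. Comparing with the integral of $e^{-\|z\|^2}$ shows that a ball of radius $r\sqrt M$, in any real dimension at most $2M$, has volume at most $C^M$.

Let $\KK=\RR$. Every point of $\Omega$ is within $t\sqrt M$ of one of the $2^M$ affine spaces $\sigma b+\sigma W+W$, where $\sigma$ is a diagonal matrix of signs. Each has codimension at least $\delta M$. So the volume is at most $C^Mt^{\delta M}$.

Let $\KK=\CC$ and put $r_1=2r/\sqrt\delta$. For a unit vector $\nu\in\RR^4$ define
\[ Q_\nu(\zeta)=\nu_0|\zeta|^2+\nu_1\operatorname{Re}\zeta+\nu_2\operatorname{Im}\zeta+\nu_3. \]
We claim that, uniformly in $\nu$ and $\tau>0$,
\begin{equation}\label{area}
\operatorname{area}\{\zeta\in\CC:|\zeta|\le r_1,\ |Q_\nu(\zeta)|\le\tau\}\le C\tau.
\end{equation}
Put $\gamma=1/(28r_1^2)$. If $|\nu_0|\ge\gamma$, the set lies in an annulus or disc of area at most $2\pi\tau/\gamma$. If $|\nu_0|<\gamma$ and $\max(|\nu_1|,|\nu_2|)\ge3r_1\gamma$, one partial derivative of $Q_\nu$ has modulus at least $r_1\gamma$ for $|\zeta|\le r_1$, and Fubini's theorem applies. In the remaining case $|Q_\nu|\ge\frac12$ for $|\zeta|\le r_1$. This proves \eqref{area}.

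The pair $\theta=(w,w')$ ranges over a real space of dimension $D=4\dim W\le(1-\delta)M$. It is unbounded, so in place of a net we use sign patterns. Put
\[ q_i(\theta)=\big(1,\ 2\operatorname{Re}w_i,\ 2\operatorname{Im}w_i,\ |w_i|^2-|b_i+w_i'|^2\big),\qquad
\nu^i(\theta)=\frac{q_i(\theta)}{\|q_i(\theta)\|}. \]
Then $Q_{\nu^i(\theta)}$ vanishes on the circle $|\zeta+w_i|=|b_i+w_i'|$. Classify the points $\theta$ by the signs of the polynomials
\[ q_{ij},\qquad q_{ij}^2-(lt)^2\|q_i\|^2\qquad(1\le i\le M,\ 0\le j\le3,\ 1\le l\le1/t). \]
There are at most $8M/t$ of them, of degree at most $4$. By the theorem of Warren and Pollack--Roy \cite[Theorem 6.2.1]{M}, $n\ge D$ real polynomials of degree at most $k$ in $D\ge2$ variables have at most $(50kn/D)^D$ sign patterns. Since $(M/D)^D\le e^M$, there are at most $C^Mt^{-D}$ classes. (If $D=0$ there is one.) Within a class, each coordinate of each $\nu^i$ varies by at most $t$. Choose a representative of each class.

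Now let $z\in\Omega$, with corresponding $\theta$, and let $\theta_0$ represent the class of $\theta$. By Chebyshev's inequality there is a set $S$ of at least $(1-\delta/2)M$ indices for which $|z_i|\le r_1$ and $z_i$ is within $2t/\sqrt\delta$ of the $i$th circle. The gradient of $Q_\nu$ is uniformly bounded for $|\zeta|\le2r_1$. So $|Q_{\nu^i(\theta)}(z_i)|\le Ct$ for $i\in S$, and hence
\[ |Q_{\nu^i(\theta_0)}(z_i)|\le Ct\qquad(i\in S). \]
Use \eqref{area} for the coordinates in $S$ and the ball estimate for the others. Summing over $S$ and $\theta_0$, the volume of $\Omega$ is at most
\[ C^Mt^{-(1-\delta)M}t^{(1-\delta/2)M}=C^Mt^{\delta M/2}.\qedhere \]
\end{proof}

\begin{definition}
A random matrix over $\KK$ is {\bf $\Lambda$-regular} if the real coordinates of its entries are independent, centered, bounded by $\Lambda$, and have densities bounded by $\Lambda$.
\end{definition}

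For $W=0$, the next theorem is a stability estimate of the familiar kind for random frames (compare \cite{EM}). What we need is its uniformity in $W$.

\begin{theorem}\label{lift}
Given $0<\delta<1$ and $\Lambda\ge1$, there is a $c>0$ with the following property. Let $W\subset\KK^M$ be a subspace with $2\kappa\dim W\le(1-\delta)M$, let $1\le p\le\delta M/16$, and let $G$ be a $\Lambda$-regular $M\times p$ matrix. With probability at least $1-2e^{-M}$,
\[ \big\||Gu+w|-|Gv+w'|\big\|\ge c\sqrt M\,\Delta(u,v) \]
for all $u,v\in\KK^p$ and $w,w'\in W$.
\end{theorem}

\begin{proof}
Let $\Phi(u,v)$ be the infimum of the left side over $w,w'$. Apply the substitution of Lemma \ref{orth} to $(u,v)$ and $(w,w')$ together. By symmetry and homogeneity, it is then enough to bound $\Phi$ below on
\[ \mathcal P=\{(u,v):u\perp v,\ \|u\|=1\ge\|v\|\}, \]
where $\Delta\le\sqrt2$.

By the standard norm bound for matrices with independent subgaussian entries \cite[Theorem 4.4.5]{V}, there is an $r=r(\Lambda)\ge1$ such that the event $\mathcal E=\{\|G\|\le r\sqrt M\}$ has probability at least $1-e^{-M}$. For $0<t\le1/(3r)$, choose a $t$-net in $\mathcal P$ with at most $(4/t)^{4p}$ points. On $\mathcal E$, if $\Phi<t\sqrt M$ somewhere on $\mathcal P$, then $\Phi<3rt\sqrt M$ at a point of the net.

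Fix a net point $(u,v)$ with $v\ne0$. If a real random vector has independent coordinates with densities at most $\Lambda$, its orthogonal projection onto any $k$-dimensional subspace has density at most $(C\Lambda)^k$ \cite[Theorem 1.1]{RV}. Apply this to each row of $G$ with $k=2\kappa$. It follows that $(Gu,Gv/\|v\|)$ has density at most $C^M$ on $\KK^{2M}$. On $\mathcal E$ both components have norm at most $r\sqrt M$. Fubini's theorem and Lemma \ref{volume}, with $b=Gv$, give
\[ \mathbb P\big(\mathcal E\cap\{\Phi(u,v)<3rt\sqrt M\}\big)\le C^Mt^{\delta M/2}, \]
where $C=C(\delta,\Lambda)$. If $v=0$, the same bound follows from the density of $Gu$ alone. The sum over the net is at most $(4C)^Mt^{\delta M/4}$. This is at most $e^{-M}$ for a small $t=t(\delta,\Lambda)$, and we take $c=t/\sqrt2$.
\end{proof}

\begin{corollary}\label{approx}
Given $\rho>2\kappa$ and $\Lambda\ge1$, there are $\gamma,c,C>0$ with the following property. Let $A_1,A_2:\HH\to\KK^M$ satisfy
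\[ \rank A_1\le M/\rho,\qquad \|A_2\|_{HS}\le\theta\sqrt M,\qquad A_2=A_2\Pi, \]
where $\Pi$ is an orthogonal projection. Let $P$ be an orthogonal projection of rank $1\le p\le\gamma M$, with range identified with $\KK^p$, and let $G$ be a $\Lambda$-regular $M\times p$ matrix. With probability at least $1-2e^{-M}$, for every $\lambda>0$ the operator $T=A_1+A_2+\lambda M^{-1/2}GP$ satisfies
\[ c\lambda\,\Delta(Pu,Pv)\le\big\||Tu|-|Tv|\big\|+C\theta(\|\Pi u\|+\|\Pi v\|)\qquad(u,v\in\HH). \]
\end{corollary}

\begin{proof}
Write $2\kappa/\rho=1-2\delta$ and put $\gamma=\delta/16$. At most $\gamma M$ singular values of $A_2$ exceed $\theta/\sqrt\gamma$. Let $W$ be spanned by their left singular vectors and the range of $A_1$. Then $2\kappa\dim W\le(1-\delta)M$, and
\[ \dist\big((A_1+A_2)u,W\big)\le\theta\gamma^{-1/2}\|\Pi u\|. \]
Apply Theorem \ref{lift} and the triangle inequality.
\end{proof}

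\section{Densities at Which Phase Retrieval is Generic}

In finite dimensions the frames doing phase retrieval form an open set. In $\ell_2$ they do not \cite{CCD}, but they do form a $G_\delta$ set. For a finite rank orthogonal projection $P$ and $\eta>0$, let $\UU(P,\eta)$ be the set of families $X$ for which
\[ \|u\|,\|v\|\le1\ \mbox{ and }\ |T_Xu|=|T_Xv|\quad\mbox{imply}\quad\Delta(Pu,Pv)<\eta. \]

\begin{lemma}\label{open}
The complement of $\UU(P,\eta)$ is closed under norm convergence of each vector. If $P_j$ increases to the identity, then $\bigcap_{j,k}\UU(P_j,1/k)$ is the set of families doing phase retrieval.
\end{lemma}

\begin{proof}
Suppose $x_i^{(n)}\to x_i$ for every $i$, and $u_n,v_n$ witness that $X^{(n)}\notin\UU(P,\eta)$. Pass to weak limits $u,v$ along a subsequence. Then $\langle u_n,x_i^{(n)}\rangle\to\langle u,x_i\rangle$ and $Pu_n\to Pu$, and likewise for $v$. So $X\notin\UU(P,\eta)$. The second statement holds because $\Delta(P_ju,P_jv)\to\Delta(u,v)$.
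\end{proof}

No small $d_2$-perturbation of an orthonormal basis does phase retrieval \cite[Section 3]{BCCHT}. The next theorem shows that such examples require low redundancy. It assumes no localization and no frame bounds.

\begin{definition}
The {\bf redundancy} $\mathcal R(X)$ is the supremum of the numbers $\rho$ with the following property. For every $\theta>0$ there are arbitrarily large finite sets $J\subset I$, and subspaces $V\subset\HH$, such that
\[ |J|\ge\rho\dim V,\qquad\sum_{i\in J}\dist(x_i,V)^2\le\theta^2|J|. \]
\end{definition}

\begin{theorem}\label{hs}
If $\mathcal R(X)>2\kappa$, the families doing phase retrieval form a dense $G_\delta$ subset of the complete metric space $\{Y:d_2(X,Y)<\infty\}$.
\end{theorem}

\begin{proof}
Since the sets $J$ are arbitrarily large, $\mathcal R$ is constant on this space. By Lemma \ref{open} and Baire's theorem, it is enough to approximate $X$ by members of a given $\UU(P,\eta)$.

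Let $p=\rank P$, fix $2\kappa<\rho<\mathcal R(X)$, and take the constants of Corollary \ref{approx} with $\Lambda=1$. Given $\lambda>0$, choose $\theta>0$ with $2C\theta<c\lambda\eta$. Choose $J,V$ as in the definition, with $M=|J|\ge p/\gamma$. Let $A$ consist of the rows of $T_X$ indexed by $J$, and let $P_V$ be the orthogonal projection onto $V$. The corollary applies to $A_1=AP_V$ and $A_2=A-A_1$, with $\Pi$ the identity. Fix a realization of $G$ for which its conclusion holds.

Define $Y$ by replacing $A$ with $A+\lambda M^{-1/2}GP$. Then $Y\in\UU(P,\eta)$ and $d_2(X,Y)\le\lambda\sqrt{2p}$.
\end{proof}

Every $X\in\LL$ has $\mathcal R(X)\ge D^+(a)$. Indeed, if $0<\rho<D^+(a)$ and $K$ is finite and nonempty, there is a finite $E$ with
\begin{equation}\label{count}
|a^{-1}(E)|\ge\rho|EK|\ge\rho|K|.
\end{equation}
Take $J=a^{-1}(E)$ and $V=\ell_2(EK)$, and let $K$ increase to $\Gamma$.

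\begin{proof}[Proof of Theorem \ref{main}(1)]
It is enough to approximate a banded $X$ in $\LL$ by members of $\UU(P,\eta)$, where $P$ projects onto finitely many coordinates. Fix $2\kappa<\rho<D^+(a)$. Take a sufficiently large band $K$ for $X$, and choose $J,V$ from \eqref{count}. The preceding proof applies with $\theta=0$. So we may keep $J$ and $G$ fixed and let $\lambda\to0$. Only a fixed finite set of matrix entries changes, so $\|Y-X\|_\LL\to0$.
\end{proof}

\section{Densities at Which Phase Retrieval Generically Fails}

Phase retrieval needs at least $2N-1$ vectors in $\RR^N$ \cite{BCE}, and at least $4N-O(\log N)$ in $\CC^N$ \cite[Theorem 6]{HMW}. We use this in the following form.

\begin{theorem}[\cite{BCE,HMW}]\label{finite}
For each $\rho<2\kappa$ there is an $N_0\ge2$ such that no $M\times N$ matrix does phase retrieval if $N\ge N_0$ and $M\le\rho N$.
\end{theorem}

A small perturbation can destroy an ambiguity in one finite block by letting distant vectors detect it. We will build ambiguities which can be repaired in infinitely many blocks at once.

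\begin{definition}
A matrix $A\in\KK^{M\times N}$ is {\bf flexible} if the map
\[ (u,v)\mapsto|Au|^2-|Av|^2\in\RR^M \]
vanishes and has surjective real derivative at some linearly independent pair.
\end{definition}

\begin{lemma}\label{flex}
If $N\ge2$ and no $M\times N$ matrix does phase retrieval, then almost every $M\times N$ matrix is flexible.
\end{lemma}

\begin{proof}
For $S\subset\{1,\ldots,M\}$, consider
\[ F_S(A,u,v)=\Big(\big(|(Au)_i|^2-|(Av)_i|^2\big)_{i\notin S},\ \big((Au)_i,(Av)_i\big)_{i\in S}\Big) \]
on the open set where $u,v$ are independent and $(Au)_i\ne0$ for $i\notin S$. It is a submersion, because $A\mapsto(Au,Av)$ is onto. By the parametric form of Sard's theorem, for almost every $A$, zero is a regular value of every $F_S(A,\cdot,\cdot)$. Fix such an $A$.

There are $u,v$ with $|Au|=|Av|$ and $\Delta(u,v)>0$. We may take them independent: if they are dependent, then $Az=0$ for some $z\ne0$, and we use $y,y+z$ with $y\notin\KK z$ instead. Let $S=\{i:(Au)_i=0\}$. The map $F_S(A,\cdot,\cdot)$ vanishes at $(u,v)$ and is a submersion nearby. So at a nearby independent pair it takes the value $(0,(\tau,\tau)_{i\in S})$ with $\tau>0$. At this pair, $|Au|^2-|Av|^2$ vanishes and is a composition of two submersions.
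\end{proof}

\begin{proposition}\label{robust}
Let $T:\HH\to\ell_2(I)$ be bounded, let $\{J_\nu\}$ be a partition of $I$ into finite sets, and let $H_\nu\subset\HH$ be mutually orthogonal finite dimensional subspaces. Suppose $T$ maps $H_\nu$ into $\ell_2(J_\nu)$. Suppose that, in orthonormal bases of the $H_\nu$, these restrictions are given by matrices $A_\nu$ from a finite set of flexible matrices. Then every operator sufficiently close to $T$ in norm fails phase retrieval.
\end{proposition}

\begin{proof}
For a flexible $A$, consider the equation
\begin{equation}\label{repair}
|Au+b|=|Av+b'|
\end{equation}
with data $\beta=(b,b')$. The implicit function theorem, applied to the squared equation, gives a smooth solution $(u,v)=\psi_A(\beta)$ on a neighborhood of a closed ball $\|\beta\|\le r$. We may assume that its values are independent pairs, and that $r$ is the same for our finitely many matrices.

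By homogeneity, $\lambda\psi_A(\beta/\lambda)$ also solves \eqref{repair} whenever $\lambda>0$ and $\|\beta\|\le r\lambda$. This function of $(\lambda,\beta)$ has bounded derivative on that convex cone. So it is Lipschitz there, and extends by zero to the vertex. Fix an index $\nu_0$ and define
\[ \Psi_\nu(\beta)=\lambda_\nu\psi_{A_\nu}(\beta/\lambda_\nu),\qquad
\lambda_\nu=\begin{cases}1+\|\beta\|/r&\nu=\nu_0,\\ \|\beta\|/r&\nu\ne\nu_0.\end{cases} \]
These maps solve \eqref{repair} for all data and have a common Lipschitz constant $L$. Also, $\Psi_\nu(0)=0$ for $\nu\ne\nu_0$. Hence their direct sum is an $L$-Lipschitz map
\[ \Psi:\ell_2(I)\oplus\ell_2(I)\to H\oplus H,\qquad H=\bigoplus_\nu H_\nu. \]
If $\|S\|<1/L$, then $(u,v)\mapsto\Psi(Su,Sv)$ is a contraction of $H\oplus H$. Its fixed point satisfies $|(T+S)u|=|(T+S)v|$. The components of $u,v$ in $H_{\nu_0}$ are independent, so $\Delta(u,v)>0$.
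\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2)]
Let $X$ be banded with band $K_0$, and put $B=K_0^{-1}$. Then
\begin{equation}\label{sees}
x_i(g)\ne0\quad\mbox{implies}\quad a(i)\in gB.
\end{equation}
We will find a suitable $Y$ arbitrarily close to $X$.

\smallskip
{\it Case 1: $\Gamma$ is amenable.} Choose $D^+(a)<\rho_0<\rho<2\kappa$, and a finite $K$ such that $|a^{-1}(E)|\le\rho_0|EK|$ for all finite $E$. We may enlarge $K$ as we please, so assume $B\subset K$. By the tiling theorem of Downarowicz, Huczek and Zhang \cite{DHZ}, for every $\eta>0$ there is a partition of $\Gamma$ into left translates $E_\nu$ of finitely many finite sets, with $|E_\nu K|\le(1+\eta)|E_\nu|$. Put
\[ J_\nu=a^{-1}(E_\nu),\qquad E_\nu^\circ=\{g\in E_\nu:gB\subset E_\nu\}. \]
Then
\[ |J_\nu|\le\rho_0(1+\eta)|E_\nu|,\qquad|E_\nu^\circ|\ge(1-\eta|B|)|E_\nu|,\qquad|E_\nu|\ge\frac{|K|}{1+\eta}. \]
With $K$ large and $\eta$ small, we get $|J_\nu|\le\rho|E_\nu^\circ|$ and $|E_\nu^\circ|\ge N_0$. Ignore the tiles with $J_\nu$ empty.

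By \eqref{sees}, $T_X$ maps $H_\nu=\ell_2(E_\nu^\circ)$ into $\ell_2(J_\nu)$. These blocks have finitely many sizes and uniformly bounded entries. By Theorem \ref{finite}, Lemma \ref{flex} and compactness, they can be approximated uniformly by members of a finite set of flexible matrices. Replace the blocks by these matrices to get $Y$. Each altered entry $x_i(g)$ has $a(i)^{-1}g$ in the fixed finite set $\bigcup_\nu E_\nu^{-1}E_\nu$. So $Y$ is banded and $\|Y-X\|_\LL$ is as small as we wish. Proposition \ref{robust} applies to $T_Y$.

\smallskip
{\it Case 2: $\Gamma$ is not amenable.} Choose $h$ with $B\cap hB=\emptyset$, and put $B_1=B\cup hB$ and $S=B_1B_1^{-1}$. Let $\Theta\subset\Gamma$ be maximal such that the sets $gB_1$, $g\in\Theta$, are disjoint. Then $\Theta S=\Gamma$ and $\Theta B\cap\Theta hB=\emptyset$. Put $I_2=a^{-1}(\Theta B)$ and $I_1=I\setminus I_2$. By \eqref{sees}, $x_i$ vanishes on $\Theta$ for $i\in I_1$, and on $\Theta h$ for $i\in I_2$.

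By F\o lner's criterion, right multiplication by some finite set enlarges every finite set by at least a fixed factor greater than one. A power $K$ of that set satisfies $|EK|\ge\mu|S||E|$ for all finite $E$. Since $EK\subset(\Theta\cap EKS)S$,
\[ |\Theta\cap EKS|\ge\mu|E|\ge|a^{-1}(E)|. \]
Hall's marriage theorem gives an injection $\phi:I\to\Theta$ with $\phi(i)\in a(i)KS$. Define
\[ y_i=x_i+\epsilon e_{\phi(i)}\quad(i\in I_1),\qquad y_i=x_i+\epsilon e_{\phi(i)h}\quad(i\in I_2). \]
Then $Y$ is banded and $\|Y-X\|_\LL\le2\epsilon|KS|$.

The submatrix of $T_Y$ with rows $I_1$ and columns $\phi(I_1)$ is $\epsilon$ times a unitary. If $\|T_Z-T_Y\|<\epsilon$, the same submatrix of $T_Z$ is invertible. Take $g\in\Theta h$. Adding a suitable vector of $\ell_2(\phi(I_1))$ to $e_g$ gives a nonzero vector orthogonal to $\{z_i\}_{i\in I_1}$. The same argument, with columns $\phi(I_2)h$ and $g\in\Theta$, applies to $I_2$. Neither half of $Z$ has dense span, so $Z$ fails phase retrieval.
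\end{proof}

\begin{remark}
We have $\|T_X-T_Y\|\le d_2(X,Y)$ and $\mathcal R\ge D^+(a)$ on $\LL$. So Theorem \ref{main}(2) shows that the constant in Theorem \ref{hs} is sharp.
\end{remark}

\begin{remark}
Nowhere dense cannot be replaced by empty. Let $\{z_j\}$ be a dense sequence of finitely supported vectors in $\ell_2(\ZZ)$. Adjoin $\epsilon_jz_j$, located at $2^j$, to the canonical basis. If $\epsilon_j>0$ decreases fast enough, this is a localized frame of density one which does phase retrieval.
\end{remark}

\section{Random Frames Which do Phase Retrieval}

Phase retrieval by a frame for $\ell_2$ is never uniformly stable. For an oversampled Shannon frame, the stability constants of the natural finite sections grow at least exponentially \cite[Example 2.11]{CCD}. We now find the optimal growth for frames with polynomial localization, and show that it is attained at every density above the critical one.

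Let $\Gamma=\ZZ^d$ with the maximum norm. Let $B_R=\{k:|k|\le R\}$, and let $P_R$ be the projection onto $\ell_2(B_R)$. Fix $s>d$ and put $\alpha=s-d/2$.

\begin{definition}
A family $X$ is {\bf $s$-localized} if $|x_i(k)|\le C_0(1+|k-a(i)|)^{-s}$ for some $C_0$ and all $i,k$.
\end{definition}

\begin{theorem}\label{random}
Suppose $\liminf_{L\to\infty}|a^{-1}(B_L)|/|B_L|>2\kappa$. Let $X$ be $s$-localized, let $\epsilon>0$, and put
\[ y_i(k)=x_i(k)+\epsilon\,\xi_{ik}(1+|k-a(i)|)^{-s}, \]
where the real coordinates of the $\xi_{ik}\in\KK$ are independent and uniform on $[-1,1]$. There is a deterministic $C$ such that almost surely, for all sufficiently large integers $R$ and all $u,v\in\ell_2(\ZZ^d)$,
\begin{equation}\label{stable}
\begin{split}
\Delta(u,v)\le{}& CR^\alpha\big\||T_Yu|-|T_Yv|\big\|_{\ell_2(a^{-1}(B_{CR}))}\\
&+C\big(\|u-P_Ru\|+\|v-P_Rv\|\big).
\end{split}
\end{equation}
In particular, $Y$ almost surely does phase retrieval on all of $\ell_2(\ZZ^d)$.
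\end{theorem}

The family $Y$ is $s$-localized, and it is a frame if $X$ is a frame and $\epsilon$ is small. Note that the constant in front of the tails in \eqref{stable} does not grow with $R$. This is why no decay is required of the signals.

\begin{proof}
Choose $\rho>2\kappa$ and $\tau>0$ so that $\rho(1+\tau)^d$ is less than the given lower limit. Let $\gamma$ be as in Corollary \ref{approx}; it depends only on $\rho$. For an integer $Q\ge3$, put
\[ L=QR,\qquad J=a^{-1}(B_L\setminus B_{2R}),\qquad M=|J|. \]
Since $|a^{-1}(B_{2R})|\le\mu|B_{2R}|$, we can fix $Q$ so that for all large $R$,
\[ M\ge\rho|B_{(1+\tau)L}|,\qquad|B_R|\le\gamma M. \]
For $i\in J$ and $k\in B_R$, set
\[ G_{ik}=\overline{\xi_{ik}}\,L^s(1+|k-a(i)|)^{-s}. \]
Here $R\le1+|k-a(i)|\le3L$, so $G$ is $Q^s$-regular. The rows of $T_Y$ indexed by $J$ form the operator
\[ A+\lambda M^{-1/2}GP_R,\qquad\lambda=\epsilon L^{-s}\sqrt M\ge\epsilon L^{-\alpha}. \]
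The operator $A$ contains the entries of $X$ and the noise in the columns outside $B_R$. So it is independent of $G$.

Put $A_1=AP_{(1+\tau)L}$ and $A_2=A-A_1$. Then $\rank A_1\le M/\rho$ and $A_2P_R=0$. Each row of $A_2$ has norm at most
\[ (C_0+2\epsilon)\Big(\sum_{|k|>\tau L}(1+|k|)^{-2s}\Big)^{1/2}\le C_1L^{-\alpha}. \]
Condition on $A$, and apply Corollary \ref{approx} with $\theta=C_1L^{-\alpha}$ and $\Pi u=u-P_Ru$. With probability at least $1-2e^{-M}$, for all $u,v$,
\[ \begin{split}
c\epsilon L^{-\alpha}\Delta(P_Ru,P_Rv)\le{}&\big\||T_Yu|-|T_Yv|\big\|_{\ell_2(J)}\\
&+C_2L^{-\alpha}\big(\|u-P_Ru\|+\|v-P_Rv\|\big).
\end{split} \]
This and the triangle inequality for $\Delta$ give \eqref{stable}. Since $M\ge R^d$, the Borel--Cantelli lemma shows that almost surely it holds for all large $R$. If $|T_Yu|=|T_Yv|$, letting $R\to\infty$ gives $\Delta(u,v)=0$.
\end{proof}

The density hypothesis is sharp. If $D^+(a)<2\kappa$, Theorem \ref{main}(2) gives a dense set of banded $X$ for which, when $\epsilon$ is small, every realization of $Y$ fails phase retrieval.

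The rate is also sharp. For $\beta>0$, let
\[ \mathcal A_\beta=\{u:\|u\|\le1,\ \|u-P_Ru\|\le R^{-\beta}\mbox{ for }R=1,2,\ldots\}. \]

\begin{corollary}
Almost surely, the inverse of $u\mapsto|T_Yu|$, with distances between signals measured by $\Delta$,
\begin{enumerate}
\item has Lipschitz constant $O(R^\alpha)$ for signals in $\ell_2(B_R)$,
\item is H\"older continuous with exponent $\beta/(\alpha+\beta)$ for signals in $\mathcal A_\beta$, for every $\beta>0$.
\end{enumerate}
No $s$-localized family has Lipschitz constant $o(R^\alpha)$ in (1), or a larger exponent in (2).
\end{corollary}

\begin{proof}
Part (1) is immediate from \eqref{stable}. For (2), let $t=\||T_Yu|-|T_Yv|\|$. If $t>0$ is small, use \eqref{stable} with $R=\lceil t^{-1/(\alpha+\beta)}\rceil$. If $t$ is bounded away from zero, use $\Delta(u,v)\le2$.

Now let $X$ be any $s$-localized family. Take $|k|=R$ and put
\[ u=\tfrac12R^{-\beta}(e_0+e_k),\qquad v=\tfrac12R^{-\beta}(e_0-e_k). \]
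These lie in $\mathcal A_\beta\cap\ell_2(B_R)$, and $\Delta(u,v)=R^{-\beta}$. Their $i$th measurements differ by at most $R^{-\beta}\min(|x_i(0)|,|x_i(k)|)$. Each $a(i)$ is at distance at least $R/2$ from $0$ or from $k$. Hence $\||T_Xu|-|T_Xv|\|\le CR^{-\alpha-\beta}$, which proves both optimality statements.
\end{proof}

\begin{remark}
Given (1), the general theorem \cite[Theorem 2.7]{CCD} applies to tails of order $R^{-\beta}$ only when $\beta>\alpha$, and gives the smaller exponent $1-\alpha/\beta$. Freeman and Taylor \cite{FT} showed that its conclusion cannot in general be improved to a Lipschitz bound. Separated bumps are used for lower bounds there and in \cite{CCD,IMP}.
\end{remark}

\section{The Critical Density and What is not Known}

Real phase retrieval is generic for $m$ vectors in $\RR^n$ exactly when $m\ge2n-1$. For localized families the count is replaced by a matching condition, which also covers $D^+(a)=2$.

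\begin{theorem}\label{exact}
Let $\KK=\RR$ and let $\Gamma$ be finitely generated. The following are equivalent:
\begin{enumerate}
\item The families doing phase retrieval are dense in $\LL$.
\item There is no at most two-to-one map $\phi:I\to\Gamma$ for which the set $\{a(i)^{-1}\phi(i):i\in I\}$ is finite.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose a ray of distinct vertices $g_0,g_1,\ldots$ in a Cayley graph. Let $\sigma$ send $g_j$ to $g_{j+1}$ and fix all other points. Then $\sigma^q$ is injective, moves points a bounded distance, and omits $q$ points.

$(1)\Rightarrow(2)$ If such a $\phi$ exists, then $\{e_{\sigma\phi(i)}\}\in\LL$ splits into two orthonormal families which both omit $e_{g_0}$. As in Case 2 of the proof of Theorem \ref{main}(2), neither half has dense span after a small perturbation.

$(2)\Rightarrow(1)$ Let $X$ have band $K$. We claim that $|a^{-1}(E)|-2|EK|$ is unbounded above over finite $E$. Suppose it is at most $2q$. Adjoin $q$ extra points to $\Gamma$. Hall's theorem gives an at most two-to-one map sending each $i$ into $a(i)K$ or to an extra point. Apply $\sigma^q$, and send the extra points to the $q$ omitted points. This contradicts (2).

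Let $P$ project onto $p$ coordinates. Choose $E$ so that $J=a^{-1}(E)$ has $|J|\ge2|EK|+2p$. Let $A$ consist of the rows of $T_X$ indexed by $J$, so $\rank A\le|EK|$. A generic $G\in\RR^{J\times p}$ has the following property: on every set of at least $|J|/2$ rows, its columns are independent modulo the columns of $A$. Replace $A$ by $A+\lambda GP$, with $\lambda>0$, to get $Y$. If $|T_Yu|=|T_Yv|$, then for one choice of sign $T_Y(u\pm v)$ vanishes on at least half of $J$. Hence $P(u\pm v)=0$. Let $\lambda\to0$, and apply Lemma \ref{open} and Baire's theorem.
\end{proof}

It is asked in \cite[Section 5]{BCCHT} whether two Riesz bases can do phase retrieval in real $\ell_2$. One example comes from the squaring argument of \cite{T,ADGT}, applied to the Shannon bases at $\ZZ$ and $\ZZ+\frac12$. Lemma \ref{open} gives many more, and recovers the count $2n-1$ exactly.

\begin{proposition}
Consider pairs $X,Y$ of sequences in real $\ell_2$ at finite $d_2$-distance from $\{e_i\}_{i=1}^\infty$. For a dense $G_\delta$ set of pairs, $X\cup Y$ does phase retrieval, and still does after any one vector is deleted. No pair does phase retrieval after two vectors are deleted.
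\end{proposition}

\begin{proof}
Any pair can be approximated, with $N$ arbitrarily large, by one in which the $2N$ vectors $x_i,y_i$, $i\le N$, lie in $\RR^N$ and every $N$ of them are independent. Any $2N-1$ of these determine the first $N$ coordinates of a signal up to sign. The first statement now follows from Lemma \ref{open} and Baire's theorem.

If two vectors are deleted, then after exchanging one $x_i$ with $y_i$ we may assume that one comes from each sequence. The synthesis operator of each remaining sequence is a compact perturbation of an isometry of Fredholm index $-1$. So neither has dense range.
\end{proof}

We have not settled the following two questions.

\begin{problem}
What is the complex analogue of Theorem \ref{exact}? In particular, does a generic localized frame for $\ell_2(\ZZ^d)$ with four vectors at each site do complex phase retrieval?
\end{problem}

\begin{problem}
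Does Theorem \ref{main}(1) hold within the class of frames for $\ell_2(\ZZ^d)$ which are invariant under a fixed lattice of translations?
\end{problem}

\end{document}
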